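# Exact PAC-Bayesian Bounds for the Domain Adaptation Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Domain Adaptation* (DA), a classifier learned from labeled source data must be used on a target distribution from which only unlabeled data are available. The PAC-Bayesian approach of Germain et al. [1] minimizes a bound on an *adaptation loss*, the sum of the source risk and a domain disagreement. Since this loss involves pairs of classifiers, their bound and its successors pay twice the Kullback-Leibler divergence. We determine the price that is actually needed. For every pair of domains, we show that it equals a Rademacher average of the sample, without the usual factor two, up to terms that are negligible when the divergence is large but small compared with the sample size $m$. This gives (a) a dimension-free bound for linear classifiers that is optimal on each instance, (b) a closed-form bound with leading term $0.719\ldots\|\mathbf w\|/\sqrt m$, together with a proof that this constant cannot be lowered, and (c) an extension of (a) to arbitrary posteriors.

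## Preliminaries

**Domain Adaptation.** We work with inputs in $\mathbb R^d\setminus\{0\}$ and labels in $\{-1,1\}$. The learner receives $m$ i.i.d. labeled examples $z_1,\dots,z_m$ from a source domain $P_S$, whose marginal is $D_S$. Independently, it receives $m$ i.i.d. unlabeled points from a target marginal $D_T$. We give these points the dummy label $1$ and call them $z_{m+1},\dots,z_n$, where $n=2m$.

For a classifier $h$ and $z=(\mathbf x,y)$, let $e_h(z)=I(h(\mathbf x)\ne y)$. For a posterior $\rho$, let $W_\rho(z)=\mathbf E_{h\sim\rho}\,e_h(z)$. The risk of the Gibbs classifier $G_\rho$ is the mean of $W_\rho$. The disagreement $d_D(\rho)$ of two independent draws from $\rho$ is the mean of $2W_\rho(1-W_\rho)$ under $D$. In the spirit of Ben-David et al. [2], the analysis of [1] relates the target risk to a non-estimable term and to the *expected adaptation loss*
$$B(\rho)=R_{P_S}(G_\rho)+d_{D_T}(\rho)-d_{D_S}(\rho).$$
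Put $q_s(W)=2W^2-W$ and $q_t(W)=2W-2W^2$. Throughout, a subscript $i$ on a loss or a constant means $s$ if $i\le m$ and $t$ otherwise. The *empirical adaptation loss* is
$$\widehat B(\rho)=\frac1m\sum_{i=1}^n q_i(W_\rho(z_i)),$$
and $B(\rho)=\mathbf E\,\widehat B(\rho)$ for each fixed $\rho$.

**PAC-Bayesian Learning of Linear Classifiers.** Following Langford and Shawe-Taylor [3], take the prior $\mathcal N(\mathbf 0,I)$ and the posterior $\rho_{\mathbf w}=\mathcal N(\mathbf w,I)$ on weight vectors. The divergence is $\|\mathbf w\|^2/2$. Moreover $W_{\rho_{\mathbf w}}(z_i)=\Phi(\mathbf w\cdot\mathbf u_i)$, where $\mathbf u_i=y_i\mathbf x_i/\|\mathbf x_i\|$ and $\Phi$ is the standard Gaussian upper tail. Writing $\mathbf w$ for $\rho_{\mathbf w}$, we have
$$\widehat B(\mathbf w)=\frac1m\sum_{i=1}^n f_i(\mathbf w\cdot\mathbf u_i),\qquad f_s=2\Phi^2-\Phi,\qquad f_t=2\Phi-2\Phi^2 .$$
The result that we improve uses the pair argument of Lacasse et al. [4]. We quote it for comparison only.

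**Theorem 1 (as stated in [1, Theorem 2]).** *With probability at least $1-\delta$, for all $\mathbf w$,*
$$\mathrm{kl}\Big(\tfrac12\widehat B(\mathbf w)+\tfrac14\,\Big\|\,\tfrac12B(\mathbf w)+\tfrac14\Big)\le\frac1m\Big[\|\mathbf w\|^2+\ln\frac{\xi(m)}\delta\Big],$$
*where $\mathrm{kl}$ is the binary relative entropy and $\xi(m)$ is of order $\sqrt m$.*

When $\ln m\ll\|\mathbf w\|^2\ll m$, this bounds $B-\widehat B$ to first order by
$$\sqrt{(1+2\widehat B)(3-2\widehat B)/2}\;\frac{\|\mathbf w\|}{\sqrt m}.$$
For $\widehat B\in[0,1]$, the constant lies between $1.22$ and $1.42$.

**Later Bounds.** The subsequent DA analyses collected in [5] bound risks and disagreements separately and allow arbitrary posteriors. Second-order and split-kl inequalities [6, 7] also exploit the variance of the pair loss. All of them charge $2\,\mathrm{KL}$ for a pair.

Rademacher bounds for linear predictors [8] avoid pairs, but lose a factor $2$ in the symmetrization. Placing the signs on a doubled sample, as in transductive learning [9], still loses $\sqrt2$. The factor can be removed for nearly symmetric distributions [10], for Gaussian inputs [11], and for VC-type classes through the bootstrap couplings of Chernozhukov, Chetverikov and Kato [12]. The last result is the closest to ours, but its error grows with the dimension. We assume nothing about the dimension or the domains.

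## Exact Bounds for Adapted Classifiers

**Instance-Optimal Bound for Linear Classifiers.** Fix $\lambda>0$, $\Theta\ge0$, and two $\Theta$-Lipschitz functions $c_s,c_t:\mathbb R\to[0,\Theta]$. We consider bounds of the form
$$\forall\mathbf w:\ \ B(\mathbf w)\le\widehat B(\mathbf w)+\mathrm{pen}(\mathbf w)+a,\qquad \mathrm{pen}(\mathbf w)=\frac\lambda m\sum_{i=1}^nc_i(\mathbf w\cdot\mathbf u_i)+\frac{\|\mathbf w\|^2}{2\lambda m}.\tag{1}$$
The natural size of $\lambda$ is $\|\mathbf w\|/\sqrt m$. The functions $c_s,c_t$ let the bound depend on empirical risks, disagreements or second moments.

Combining the Catoni-type inequalities of [5] gives bounds of this form. A kl bound, such as Theorem 1, is concave in the empirical loss and the divergence. It is therefore the infimum of its tangent planes, which again have this form.

Given the domains and the sample, the smallest valid value of $a$ is
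$$A=\sup_{\mathbf w}\big[B(\mathbf w)-\widehat B(\mathbf w)-\mathrm{pen}(\mathbf w)\big].$$
The learner does not know $A$. With independent uniform signs $\varepsilon_i$, it can however form
$$\widehat A=\mathbf E_\varepsilon\sup_{\mathbf w}\Big[\frac1m\sum_{i=1}^n\varepsilon_if_i(\mathbf w\cdot\mathbf u_i)-\mathrm{pen}(\mathbf w)\Big],$$
which is an offset Rademacher average in the sense of [13] (see [14] for a PAC-Bayesian use of shifted Rademacher processes).

Our main theorem shows that these two quantities agree. It rests on two steps. First, we replace the supremum by a log-partition function at high temperature. There, signs can be introduced one example at a time at almost no cost, by a Lindeberg argument of the kind used in [15, 16]. Second, Talagrand's transportation inequality [17] brings us back to the supremum with no dependence on $d$.

**Theorem 2.** *For any $d$, any $P_S$ and $D_T$, and any $\delta\in(0,1]$, with probability at least $1-\delta$,*
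$$|A-\widehat A|\ \le\ \Gamma:=10(6+\Theta)\,\lambda^{4/3}+(5+2\lambda\Theta)\sqrt{\frac{\ln(2/\delta)}m}.$$
*On this event, (1) holds with $a=\widehat A+\Gamma$ and fails for every $a<\widehat A-\Gamma$.*

The terms of (1) are of order $\lambda$, while $\Gamma=o(\lambda)$ when $m^{-1/2}\ll\lambda\ll1$ and $\Theta,\delta$ are fixed. In this regime, no valid bound of the form (1) beats ours by more than $o(\lambda)$ on any instance, even if it is allowed to depend on the true domains. As usual, a union bound permits the choice of $(\lambda,c_s,c_t)$ from a countable family.

**Closed-Form Bound.** Let $L_s=\|f_s'\|_\infty=0.635\ldots$ and $L_t=\|f_t'\|_\infty=0.336\ldots$, and put
$$\kappa=\sqrt{L_s^2+L_t^2}=0.719\ldots$$

**Theorem 3.** *(i) For any $d$, $P_S$, $D_T$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $\mathbf w$ satisfies*
$$|B(\mathbf w)-\widehat B(\mathbf w)|\le\kappa\,t+3\,t^{3/2}+\sqrt{\frac1m\ln\frac{2(\|\mathbf w\|+2)^2}\delta},\qquad t=\frac{\|\mathbf w\|+1}{\sqrt m}.$$
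*(ii) For any $2\le R\le\sqrt m$ and $\delta\in(0,1]$, there are $d$, $P_S$ and $D_T$ such that, with probability at least $1-\delta$,*
$$\sup_{\|\mathbf w\|\le R}\big[B(\mathbf w)-\widehat B(\mathbf w)\big]\ge\kappa\frac R{\sqrt m}-\frac{R^2}{2m}-\frac3{\sqrt m}.$$

Hence $\kappa$ is the exact distribution-free constant for $1\ll\|\mathbf w\|^2\ll m$. Compared with Theorem 1, the sample size needed for a given gap is asymptotically divided by a factor between about $2.9$ and $3.9$ when $\widehat B\in[0,1]$. The $\ln m$ term also disappears.

For comparison, classical symmetrization gives the constant $2\kappa\approx1.44$. On the instance of (ii), a $2\,\mathrm{KL}$ bound that uses the exact variance of the pair loss gives about $1.21$. When the empirical risks and disagreements are very small, kl bounds can be smaller than (i). Theorem 2 covers that case through $c_s$ and $c_t$.

**Bound for Arbitrary Posteriors.** The same exactness holds without Gaussian structure. Let $\pi$ be a prior on a countable set $\mathcal H$ of classifiers (countability only avoids measurability questions). Let $c_s,c_t:[0,1]\to[0,\Theta]$ be $\Theta$-Lipschitz, and put
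$$\mathrm{pen}(\rho)=\frac\lambda m\sum_{i=1}^nc_i(W_\rho(z_i))+\frac{\mathrm{KL}(\rho\|\pi)}{\lambda m}.$$
Define $A$ and $\widehat A$ as above, with suprema over all posteriors and with $q_i(W_\rho(z_i))$ in place of $f_i(\mathbf w\cdot\mathbf u_i)$.

**Theorem 4.** *There is a constant $K_\Theta$, depending only on $\Theta$, such that for any $\mathcal H$, $\pi$, $P_S$, $D_T$ and $\lambda,\delta\in(0,1]$, with probability at least $1-\delta$,*
$$|A-\widehat A|\le K_\Theta\Big(\lambda^{6/5}+\sqrt{\ln(2/\delta)/m}\Big).$$

The proof draws many classifiers instead of two, and then conditions on a few of them. This conditioning is borrowed from work on mean-field approximations [18].

**Consequences for the Algorithm.** The bound of Theorem 3(i) has the same data term as the objective of DA-PBGD [1]. It can be minimized by gradient descent without inverting $\mathrm{kl}$. The proof of Theorem 2 uses only bounds on the range and the first two derivatives of $f_s$ and $f_t$. It therefore also covers the combinations of joint error and disagreement used in [5].

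Our gains are asymptotic in $\|\mathbf w\|^2/m$. The term $\kappa t+3t^{3/2}$ is below $1.22\,t$ for $t\le0.027$, and the constants of Theorems 2 and 4 are much more conservative. Also, evaluating $\widehat A$ requires a non-concave maximization. Reducing these constants and finding tractable upper estimates of $\widehat A$ are natural next steps.

## Proofs

**Tools and Notation.** We use the following standard facts [17, 19].

- *Change of measure.* For bounded $\Psi$, $\ln\mathbf E_\pi e^\Psi=\max_\nu[\mathbf E_\nu\Psi-\mathrm{KL}(\nu\|\pi)]$. The maximum is attained at the Gibbs measure $\nu\propto e^\Psi\pi$.
- *Talagrand's inequality.* Any law $\nu$ on $\mathbb R^d$ admits a coupling of $V\sim\nu$ and $Z\sim\mathcal N(\mathbf 0,I)$ with $\mathbf E\|V-\sigma Z\|^2\le2\sigma^2\,\mathrm{KL}(\nu\|\mathcal N(\mathbf 0,\sigma^2I))$.
- *McDiarmid's inequality.* A function of independent variables with bounded differences $b_i$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum b_i^2)$.

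We also use Hoeffding's bounds for sums of bounded variables, which remain valid for sampling without replacement [20].

With $\varphi=-\Phi'$, we have
$$f_s'=-\varphi\,(4\Phi-1),\quad f_s''=a\varphi\,(4\Phi-1)+4\varphi^2,\quad f_s'''=(1-a^2)\varphi\,(4\Phi-1)-12a\varphi^2,$$
and $f_t=\Phi-f_s$. Maximizing these functions of one variable gives
$$0.71<\kappa<0.72,\qquad\|f_i'\|_\infty,\|f_i''\|_\infty\le1,\qquad\|f_s'''\|_\infty\le1.4,\qquad\|f_t'''\|_\infty\le1.1 .$$
The values $L_s$ and $L_t$ are attained at points $a_s\approx-0.653$ and $a_t\approx0.877$. The ranges of $f_s$ and $f_t$ have lengths at most $9/8$ and $1/2$.

Bounded functions $g_i(v,z)$ of a parameter $v$ generate two processes,
$$X_{\rm dev}(v)=\sum_{i=1}^n\big[\mathbf E\,g_i(v,z_i)-g_i(v,z_i)\big],\qquad X_{\rm rad}(v)=\sum_{i=1}^n\varepsilon_i\,g_i(v,z_i).$$
Both are centered for each fixed $v$. Given a prior on $v$ and $\beta>0$, let
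$$F(\Psi)=\beta^{-1}\ln\mathbf E_v\,e^{\beta\Psi(v)}.$$
We write $\langle\cdot\rangle_\mu$ for integration in $v$ under $\mu$.

**Symmetrization at High Temperature.**

**Lemma 1.** *Let $Y$ take values in an interval of length $b\le3/4$. Put $k=1+b/2$ and $\psi(s)=\ln\langle e^{sY}\rangle_\mu-s\langle Y\rangle_\mu$. Then*
$$\max\{\psi(1),\psi(-1)\}\le\frac{\mathrm{Var}_\mu Y}{2(1-b/3)}\le\min\{\psi(k),\psi(-k)\}.$$

*Proof.* Let $V=\mathrm{Var}_\mu Y$. The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of $Y$ under a tilted law. So $|\psi'''|\le b\psi''$, and hence $e^{-b|s|}V\le\psi''(s)\le e^{b|s|}V$. Taylor's formula gives
$$\psi(\pm1)\le V\,\frac{e^b-1-b}{b^2}\le\frac V{2(1-b/3)}.$$
Together with Jensen's inequality, it also gives
$$\psi(\pm k)\ge k^2V\int_0^1(1-s)e^{-kbs}\,ds\ge\frac{k^2V}2e^{-kb/3}.$$
It remains to check that $2\ln(1+b/2)-b/3-b^2/6+\ln(1-b/3)\ge0$. This function is concave, vanishes at $0$, and exceeds $0.005$ at $3/4$. ∎

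**Lemma 2.** *Let $g_s,g_t$ each take values in an interval of length $\Delta$, with $\beta\Delta\le3/8$. Let $C(v)=\lambda\sum_ic_i(v,z_i)$, where $c_s,c_t$ take values in $[0,\Theta]$. Put $k=1+\beta\Delta$ and $\omega=k\Delta(n\beta\lambda\Theta/2+\sqrt m)$. Then*
$$\mathbf EF(X_{\rm dev}-C)\le\mathbf EF(kX_{\rm rad}-C)+\omega,\qquad\mathbf EF(X_{\rm rad}-C)\le\mathbf EF(kX_{\rm dev}-C)+\omega.$$

*Proof.* Let $Y_i=\beta[\mathbf Eg_i(\cdot,z_i)-g_i(\cdot,z_i)]$. As a function of $v$, it takes values in an interval of length $b=2\beta\Delta$. For the first inequality, we replace $Y_i$ by $k\varepsilon_iY_i$ in the exponent, one index at a time. For the second, we replace $\varepsilon_iY_i$ by $kY_i$.

At step $i$, let $\mu$ be the Gibbs measure built from all current terms with index other than $i$, including their share of $C$. It is independent of $(z_i,\varepsilon_i)$. Let $\mu'\propto e^{-\beta\lambda c_i(\cdot,z_i)}\mu$, and let $\psi$ be the function of Lemma 1 for $Y_i$ and $\mu'$.

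Inserting $sY_i$ in the exponent adds $s\langle Y_i\rangle_{\mu'}+\psi(s)$ to $\beta F$. Inserting $s\varepsilon_iY_i$ adds $\frac12[\psi(s)+\psi(-s)]$ on average over $\varepsilon_i$. By Lemma 1, neither replacement decreases the contribution of $\psi$.

For the linear term, $\mathbf E\langle Y_i\rangle_\mu=0$. Along the exponential tilt from $\mu$ to $\mu'$, the derivative of $\langle Y_i\rangle$ is a covariance of absolute value at most $b\beta\lambda\Theta/4$. So each step costs at most $k\Delta\beta\lambda\Theta/2$ in $\mathbf EF$.

Finally, after reversing the signs, $\beta^{-1}\sum_i\varepsilon_iY_i$ becomes $X_{\rm rad}-\sum_i\varepsilon_i\mathbf Eg_i(v,z_i)$. Subtract from each $\mathbf Eg_i$ the midpoint of the range of $g_i$. The midpoints contribute a centered variable that does not depend on $v$. The rest is bounded, uniformly in $v$, by
$$\frac\Delta2\Big(\Big|\sum_{i\le m}\varepsilon_i\Big|+\Big|\sum_{i>m}\varepsilon_i\Big|\Big),$$
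whose mean is at most $\Delta\sqrt m$. Multiplying by at most $k$ gives the last term of $\omega$. ∎

**Proof of Theorem 2.** Write $M(\Psi)=\sup_{\mathbf w}[\Psi(\mathbf w)-\|\mathbf w\|^2/(2\lambda)]$. We need the classical contraction estimate (see [21]).

**Lemma 3.** *If $g_i(\mathbf w,z_i)=\phi_i(\mathbf w\cdot\mathbf u_i,z_i)$, where $\phi_i(\cdot,z)$ is $\ell_i(z)$-Lipschitz, then*
$$\mathbf EM(X_{\rm rad})\le\frac\lambda2\sum_i\mathbf E\,\ell_i(z_i)^2,\qquad\mathbf EM(X_{\rm dev})\le2\lambda\sum_i\mathbf E\,\ell_i(z_i)^2 .$$

*Proof.* For any function $H$ bounded above,
$$\mathbf E_{\varepsilon_i}\sup[H+\varepsilon_ig_i]=\tfrac12\sup_{\mathbf w,\mathbf w'}\big[H(\mathbf w)+H(\mathbf w')+|g_i(\mathbf w,z_i)-g_i(\mathbf w',z_i)|\big].$$
So we may replace each $g_i$ in turn by $\ell_i(z_i)\,\mathbf w\cdot\mathbf u_i$. This gives $\mathbf EM(X_{\rm rad})\le\frac\lambda2\mathbf E\|\sum_i\varepsilon_i\ell_i(z_i)\mathbf u_i\|^2$. The usual ghost-sample argument gives $\mathbf EM(X_{\rm dev})\le\mathbf EM(2X_{\rm rad})$. ∎

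Now take $g_i=f_i(\mathbf w\cdot\mathbf u_i)$ and $C=\lambda\sum_ic_i(\mathbf w\cdot\mathbf u_i)$. Then $mA=M(X_{\rm dev}-C)$ and $m\widehat A=\mathbf E_\varepsilon M(X_{\rm rad}-C)$. We first prove that
$$|\mathbf EA-\mathbf E\widehat A|\le(56+10\Theta)\lambda^{4/3}+2/\sqrt m.\tag{2}$$
Let $X$ be either process. By Lemma 3 and evaluation at $\mathbf w=\mathbf 0$, we have $\mathbf EM(X-C)\in[-n\lambda\Theta,\,2n\lambda]$. This implies (2) when $\lambda>1/27$.

Assume therefore that $\lambda\le1/27$. Set $\sigma=\beta=\lambda^{1/3}$, so that $\lambda=\beta\sigma^2$. Use the prior $\mathcal N(\mathbf 0,\sigma^2I)$ in $F$, and let $k=1+9\sigma/8$. With $Z\sim\mathcal N(\mathbf 0,I)$, write $\Psi_\sigma=\mathbf E_Z\Psi(\cdot+\sigma Z)$. For bounded continuous $\Psi$,
$$M(\Psi_\sigma)\ \le\ F(\Psi)\ \le\ \mathbf E_Z\,M\big(\Psi(\cdot+\sigma Z)\big).\tag{3}$$
The left inequality is the change of measure with $\nu=\mathcal N(\mathbf w,\sigma^2I)$. For the right one, let $\nu$ be the Gibbs measure. Talagrand's coupling gives $F(\Psi)\le\mathbf E[\Psi(V)-\|V-\sigma Z\|^2/(2\lambda)]$, and we take $\mathbf w=V-\sigma Z$.

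We also use the following perturbation bound. Given processes $X_0,X_1$, let $Y=X_0+(X_1-X_0)/\sigma$, so that $X_1=(1-\sigma)X_0+\sigma Y$. Since $M$ is convex and $0\le C\le n\lambda\Theta$,
$$M(X_1-C)\le M(X_0-C)+\sigma\big[M(Y)-X_0(\mathbf 0)+n\lambda\Theta\big].\tag{4}$$

*From $F$ to $M$.* Apply the right side of (3) to $kX-C$. Replacing $C(\cdot+\sigma Z)$ by $C$ costs at most $\lambda\Theta\sigma\sum_i|Z\cdot\mathbf u_i|$, whose mean is at most $n\lambda\Theta\sigma$.

For fixed $Z$, use (4) with $X_0=X$ and $X_1=kX(\cdot+\sigma Z)$. Then $Y$ is a process of the same type as $X$, generated by
$$\phi_i(a,z_i)=f_i(a)+\frac{kf_i(a+\sigma Z\cdot\mathbf u_i)-f_i(a)}\sigma .$$
The Lipschitz constant of $\phi_i$ is at most $17/8+|Z\cdot\mathbf u_i|$, which has second moment at most $10$. Lemma 3 yields
$$\mathbf EF(kX-C)\le\mathbf EM(X-C)+(20+2\Theta)\,n\lambda\sigma.\tag{5}$$

*From $M$ to $F$.* Use (4) with $X_0=X_\sigma$ and $X_1=X$. Now $Y$ is generated by $2$-Lipschitz functions. Since $|C-C_\sigma|\le n\lambda\Theta\sigma$, Lemma 3 and the left side of (3) yield
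$$\mathbf EM(X-C)\le\mathbf EF(X-C)+(8+2\Theta)\,n\lambda\sigma.\tag{6}$$

Lemma 2 applies with $\Delta=9/8$, and $\omega\le n\lambda\sigma\Theta+2\sqrt m$ because $k\Delta<2$. Chaining (6), Lemma 2 and (5), once in each direction, proves (2).

Changing one $z_i$ changes $A-\widehat A$ by at most $2(9/8+\lambda\Theta)/m$. By McDiarmid's inequality, with probability at least $1-\delta$, this difference is within $(9/4+2\lambda\Theta)\sqrt{\ln(2/\delta)/m}$ of its mean. Since $2\le\frac{11}4\sqrt{\ln2}$, the theorem follows. ∎

**Proof of Theorem 3(i).** Keep $g_i=f_i(\mathbf w\cdot\mathbf u_i)$, so that $X_{\rm dev}=m(B-\widehat B)$. Fix $R>0$ and put $t=R/\sqrt m$. We claim that
$$\frac1m\,\mathbf E\sup_{\|\mathbf w\|\le R}X_{\rm dev}(\mathbf w)\le\kappa t+3t^{3/2}.\tag{7}$$
Optimizing over $\lambda$ in Lemma 3 shows that a process of type "dev" with constant Lipschitz bounds $\ell_i$ satisfies
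$$\mathbf E\sup_{\|\mathbf w\|\le R}X_{\rm dev}\le2R\Big(\sum_i\ell_i^2\Big)^{1/2}.\tag{8}$$
Thus the left side of (7) is at most $2\kappa t$, which settles the case $3\sqrt t\ge\kappa$. Otherwise, set
$$b=3\sqrt t<\tfrac34,\qquad\beta=\tfrac{4b}9,\qquad k=1+\tfrac b2,\qquad\lambda=\frac t{k\kappa},\qquad\sigma^2=\frac\lambda\beta,$$
and use the prior $\mathcal N(\mathbf 0,\sigma^2I)$.

Let $Y_i$ be as in the proof of Lemma 2, and let $\mu$ be independent of $(z_i,\varepsilon_i)$. Then
$$\mathbf E\ln\langle e^{Y_i}\rangle_\mu\le\frac{\mathbf E\,\mathrm{Var}_\mu Y_i}{2(1-b/3)}\le\frac{\mathbf E\,\mathrm{Var}_\mu(\beta g_i)}{2(1-b/3)}\le\mathbf E\ln\langle e^{k\beta\varepsilon_ig_i}\rangle_\mu\le\mathbf E\ln\langle e^{k\beta\varepsilon_iL_i\,v\cdot\mathbf u_i}\rangle_\mu .$$
The first and third inequalities follow from Lemma 1. The second holds because centering in $z_i$ reduces the second moment of each increment $g_i(v,z_i)-g_i(v',z_i)$. The fourth follows from the Lipschitz property and the identity
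$$\mathbf E_\varepsilon\ln\langle e^{\varepsilon Y}\rangle_\mu=\tfrac12\ln\iint\cosh\big(Y(v)-Y(v')\big)\,d\mu(v)\,d\mu(v').$$
Replacing the terms one at a time and computing the resulting Gaussian integral, we get
$$\mathbf EF(X_{\rm dev})\le\frac{k^2\beta\sigma^2}2\,\mathbf E\Big\|\sum_i\varepsilon_iL_i\mathbf u_i\Big\|^2=\frac{\lambda k^2\kappa^2m}2 .$$
By the left side of (3),
$$\mathbf E\sup_{\|\mathbf w\|\le R}(X_{\rm dev})_\sigma\le\frac{R^2}{2\lambda}+\frac{\lambda k^2\kappa^2m}2=mk\kappa t=m\big(\kappa t+\tfrac32\kappa t^{3/2}\big).$$

By Taylor's formula, the functions generating $X_{\rm dev}-(X_{\rm dev})_\sigma$ have Lipschitz constants at most $\sigma^2\|f_i'''\|_\infty/2$. As $\sqrt{1.4^2+1.1^2}<1.8$, inequality (8) bounds the expected supremum of this process by
$$1.8\,\sigma^2tm\le\frac{1.35}\kappa\,t^{3/2}m .$$
Since $1.5\kappa+1.35/\kappa<3$, this proves (7). The same argument applies to $-X_{\rm dev}$.

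The normalized supremum in (7) has bounded differences whose squares sum to at most $(\frac{81}{64}+\frac14)/m<2/m$. Apply McDiarmid's inequality to both signs and to every integer $R\ge1$, each with failure probability $\delta/(2R(R+1))$. Taking $R=\lfloor\|\mathbf w\|\rfloor+1$ concludes the proof. ∎

**Proof of Theorem 3(ii).** Take an integer $N\ge m^2/\delta$ and orthonormal vectors $\mathbf e^p_0,\dots,\mathbf e^p_N$, for $p\in\{s,t\}$. Let $\alpha=R^{-1/2}$. In domain $p$, the label is $1$ and the input is $\alpha\mathbf e^p_0+\sqrt{1-\alpha^2}\,\mathbf e^p_J$, with $J$ uniform on $\{1,\dots,N\}$. With probability at least $1-\delta$, each sample has $m$ distinct indices.

Put $\tau=(R-2)/(\kappa\sqrt m)$. Give $\mathbf w$ the coordinate $a_p/\alpha$ on $\mathbf e_0^p$, the coordinate $-\tau f_p'(a_p)/\sqrt{1-\alpha^2}$ on every observed $\mathbf e_J^p$, and zero elsewhere. Since $|a_p|\le1$,
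$$\|\mathbf w\|^2\le2R+\frac{(R-2)^2R}{R-1}\le R^2 .$$
Observed points have margin $a_p-\tau f_p'(a_p)$, and all other points have margin $a_p$. Using $|f_p''|\le1$,
$$B-\widehat B=\Big(1-\frac mN\Big)\sum_p\big[f_p(a_p)-f_p(a_p-\tau f'_p(a_p))\big]\ge\Big(1-\frac mN\Big)\Big[\kappa\frac{R-2}{\sqrt m}-\frac{(R-2)^2}{2m}\Big].$$
The last bracket lies in $[0,1]$, $m/N\le1/\sqrt m$, and $2\kappa+1<3$. The claim follows. ∎

**Proof of Theorem 4.** Here $M(\Psi)=\sup_\rho[\Psi(\rho)-\mathrm{KL}(\rho\|\pi)/\lambda]$. Let $X$ be either process generated by $q_i(W_\rho(z_i))$, and let $C(\rho)=\lambda\sum_ic_i(W_\rho(z_i))$. Constants in $O(\cdot)$ depend only on $\Theta$. By McDiarmid's inequality as above, it suffices to prove that
$$|\mathbf EA-\mathbf E\widehat A|=O(\lambda^{6/5}+m^{-1/2}).$$

The functions $q_s(W_\rho)$ and $q_t(W_\rho)$ are the $\rho^2$-averages of the pair losses
$$2e_he_{h'}-\tfrac12(e_h+e_{h'})\qquad\text{and}\qquad e_h+e_{h'}-2e_he_{h'},$$
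both with values in $[-\frac12,1]$. A change of measure from $\pi^2$ to $\rho^2$ and Hoeffding's lemma give the first bound below. Evaluation at $\rho=\pi$ gives the second:
$$\mathbf EM(aX)\le a^2n\lambda\quad(a>0),\qquad\mathbf EM(X-C)\ge-n\lambda\Theta.\tag{9}$$
Let $J=\lceil\lambda^{-1/5}\rceil$. If $J<128$, then (9) is enough. Otherwise, put
$$\eta=1/J,\qquad j=J^3,\qquad N=J^4,\qquad\beta=N\lambda\le32\eta .$$

Take $v=(h_1,\dots,h_N)$ with prior $\pi^N$. Let $\overline W(z)$ be the mean of the $e_{h_l}(z)$. Let $g_i(v,z)$ be the pair loss averaged over all pairs of distinct indices. These functions generate a process $\widetilde X$ of the same type as $X$. Put $\widetilde C=\lambda\sum_ic_i(\overline W(z_i))$.

Lemma 2 applies with $\Delta=3/2$, $k=1+O(\eta)$ and $\omega=O(n\lambda\eta+\sqrt m)$. The change of measure with $\nu=\rho^N$ gives
$$M(X-C)\le F(\widetilde X-\widetilde C)+n\lambda\Theta/\sqrt N,$$
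which is the analogue of (6). It remains to prove the analogue of (5):
$$\mathbf EF(k\widetilde X-\widetilde C)\le\mathbf EM(X-C)+O(n\lambda\eta).\tag{10}$$

*Conditioning.* Fix the sample and the signs. Let $\nu$ be the Gibbs measure for $k\widetilde X-\widetilde C$, and put $K=\mathrm{KL}(\nu\|\pi^N)/N$. Then $\nu$ is exchangeable and
$$F(k\widetilde X-\widetilde C)=\mathbf E_\nu[k\widetilde X-\widetilde C]-K/\lambda .$$
Draw $v\sim\nu$, and let $\rho$ be the conditional law of $h_{j+1}$ given $h_1,\dots,h_j$. In the chain rule for $\mathrm{KL}(\nu\|\pi^N)$, each of the last $N-j$ terms is at least $\mathbf E_\nu\mathrm{KL}(\rho\|\pi)$, by exchangeability and convexity. Hence
$$(1-\eta)\,\mathbf E_\nu\mathrm{KL}(\rho\|\pi)\le K.\tag{11}$$
Given $v$, draw $v'\sim\rho^N$. By (11), the law of $(v,v')$ has divergence at most $3NK$ from $\pi^{2N}$.

*The residual.* Still conditionally on the sample and the signs, fix any point $z$. Let $U_0$, $U$ and $U'$ be the means of $e_h(z)$ over the first $j$ entries of $v$, the other entries of $v$, and the entries of $v'$, respectively. Define
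$$r(z)=(U-U')^2-\frac{U(1-U)}{N-j-1}-\frac{U'(1-U')}{N-1}.$$
The quantity $U^2-U(1-U)/(N-j-1)$ is the average of $e_h(z)e_{h'}(z)$ over pairs of distinct indices, and likewise for $U'$. Given $h_1,\dots,h_j$, the variables $U$ and $U'$ are independent with mean $W_\rho(z)$. It follows that $\mathbf E\,r(z)=\mathbf E\,e_{h_1}(z)e_{h_2}(z)-\mathbf E\,W_\rho(z)^2$. Therefore
$$\mathbf E\,g_i(v,z)-\mathbf E\,q_i(W_\rho(z))=\pm2\,\mathbf E\,r(z),\tag{12}$$
with the plus sign for source indices.

Given $\overline W(z)$, both $U_0$ and $U$ are means of samples drawn without replacement. Each is thus within $O(j^{-1/2})$ of $\overline W(z)$ in $L^4$. Conditional Jensen's inequality gives $\|W_\rho(z)-U_0\|_4\le\|U-U_0\|_4$. Also, $\|U'-W_\rho(z)\|_4=O(N^{-1/2})$. Consequently, uniformly in $z$, the sample and the signs,
$$\mathbf E\,r(z)^2=O(j^{-2}),\qquad\mathbf E\,|\overline W(z)-W_\rho(z)|=O(j^{-1/2}).\tag{13}$$

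*Averaging over the sample.* If $X$ is of type "rad", put $\zeta_i=\pm\varepsilon_ir(z_i)$. If it is of type "dev", put $\zeta_i=\pm[r(z_i')-r(z_i)]$, where $(z_i')$ is an independent ghost sample. The signs $\pm$ are those of (12), so that $\mathbf E[\widetilde X(v)-X(\rho)]=2\,\mathbf E\sum_i\zeta_i$.

For each fixed $(v,v')$, the $\zeta_i$ are independent and symmetric. Since $\cosh x\le e^{x^2/2}$, for every $s>0$ we have
$$\mathbf E\exp\Big(s\sum_i\zeta_i-\frac{s^2}2\sum_i\zeta_i^2\Big)\le1 .$$
A change of measure from $\pi^{2N}$, Jensen's inequality and (13) then give
$$\mathbf E\sum_i\zeta_i\le\frac{3N\,\mathbf EK}s+O\Big(\frac{sn}{j^2}\Big).$$
Choose $s=6kN\lambda/\eta$ and note that $N/(\eta j^2)=\eta$. We obtain
$$k\,\mathbf E[\widetilde X(v)-X(\rho)]\le\eta\,\mathbf EK/\lambda+O(n\lambda\eta).$$
Use (13) to replace $\widetilde C$ by $C(\rho)$, and then (11) together with $(1-\eta)^2\ge1-2\eta$. This yields
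$$\mathbf EF(k\widetilde X-\widetilde C)\le\mathbf E\Big[kX(\rho)-C(\rho)-(1-2\eta)\frac{\mathrm{KL}(\rho\|\pi)}\lambda\Big]+O(n\lambda\eta).$$
With $a=2+(k-1)/(2\eta)=O(1)$, the bracket equals
$$(1-4\eta)\Big[X-C-\frac{\mathrm{KL}}\lambda\Big]+2\eta\Big[aX-2C-\frac{\mathrm{KL}}\lambda\Big]\le(1-4\eta)M(X-C)+2\eta M(aX).$$
Now (9) gives (10). Chaining the estimates in both directions as for Theorem 2, and using $\lambda\eta\le\lambda^{6/5}$, completes the proof. ∎
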